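# The Price of Orthogonality – Dimension Bounds for Generating One-to-One Relations with RelWalk

Claude

*Autonomous unpublished manuscript*

## Abstract

RelWalk (Bollegala et al., 2021) explains knowledge graph embeddings by a generative model in which entities are $d$-dimensional vectors and relations are orthogonal matrices. We ask how much of a graph with $n$ entities and $m$ one-to-one relations this model can generate, given arbitrary entity vectors and a walk that is slow relative to their lengths. For a sufficiently large constant number of random relations and large $n$, we prove that on average at most $d+\delta n$ of the $n$ facts of a relation receive probability $\delta/n$ or more, for any fixed $\delta>0$. The coefficient of $d$ is optimal. Already for two random relations, the least total variation error is $\Theta(1-d/(n-1))$ for $d<n$. Orthogonality causes this failure. For fixed $m$, any fixed condition number above $\sqrt{2m-1}$ permits small error in polylogarithmic dimension. For the related task of attaining a nearly maximal margin with the RelWalk scoring function on random relations, we prove that $\sqrt{2m-1}$ is the exact threshold between linear and constant dimension.

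## 1 Introduction

A knowledge graph (KG) is a collection of facts, each stating that a relation holds between a head entity and a tail entity. A knowledge graph embedding (KGE) replaces this collection by vectors and matrices, whose dimension $d$ should be far smaller than the number of entities $n$.

Most KGE methods start from a scoring function. Bollegala et al. (2021) instead start from a generative process, **RelWalk**, in which a latent vector emits the head and the tail through two orthogonal matrices. Under a Gaussian prior on the entity vectors, they derive a scoring function from this process and support the theory with link prediction experiments. One might hope to strengthen their theory by removing the prior, until it explains how a given KG is generated in low dimension.

We show that this is impossible even for one-to-one relations, such as *has-capital*. If the relations expand well enough, as a large constant number of random relations do, then RelWalk generates essentially at most **one fact per dimension per relation**. For example, with $d=n/100$ each relation has $\Theta(n^2)$ parameters, and yet about 99% of its facts receive negligible probability. We assume no prior, no bound on the entity vectors and no concentration of the partition function. We retain only the orthogonality and the slowness of the walk. With just two random relations, we determine the least achievable error up to a constant factor.

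Next, we ask how far orthogonality must be relaxed. The linear lower bound for small error survives condition numbers up to some constant greater than 1. It disappears above $\sqrt{2m-1}$, which is $\sqrt3$ for two relations. For the margin of the RelWalk scoring function, we show that $\sqrt{2m-1}$ is exactly where the transition occurs. For the generative error, we do not locate the transition within this interval.

These results concern generation and margins. Ranking the facts correctly is much easier, and we show that orthogonal matrices achieve it in dimension $4m+2$. Good link prediction therefore does not show that the generative model fits a KG.

## 2 Related Work

Two questions about KGEs are relevant here: (a) how relations are constrained, and (b) what dimension is needed to fit a graph.

Rotations and orthogonal matrices are popular constraints (Sun et al., 2019; Tang et al., 2020). In RelWalk, orthogonality makes the partition function analysis of Arora et al. (2016) apply to every relation. Bollegala et al. (2021) enforce it by a penalty and measure it empirically, but do not study which graphs it excludes.

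Dimension bounds have mostly concerned scoring functions (Trouillon et al., 2017; Bhattacharjee and Dasgupta, 2020). Badreddine et al. (2026) give rank and sign-rank bounds for KGEs with a linear output layer. Their linear bound for a given graph requires exact reconstruction by a single softmax. It has no approximate version for one-to-one relations, because a two-dimensional softmax can approximate every point mass. Our bounds are approximate, and apply to the continuous mixture of softmaxes defined by RelWalk. Ravfogel et al. (2026) show that transformers memorise $m$ bijections in dimension $O(m\log n)$, by stacking the codes of an entity's neighbours, or of its multi-hop neighbourhood, in its vector. Our constructions use the same stacking, with weights that decay as in the proof of the Alon–Boppana bound (Nilli, 1991).

Our lower bounds use the expansion of random permutations on tuples (Bordenave and Collins, 2019; Chen et al., 2024; Cassidy, 2024). Lemma 2(a) is a form of the known principle that quantum expanders have no small, nearly invariant subspace (Lubotzky and Zelmanov, 2008; Harrow, 2008; Li et al., 2022). That principle does not directly apply to RelWalk, because generating a fact does not force the relation matrices to align the two entity vectors. We work instead with the regions of the latent space that generate each entity. Lemma 1(b) adapts an inradius argument of De et al. (2022), and Lemma 3 uses four-cycle counts as in Chung et al. (1989). Table 1 summarises our results.

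| Goal | Condition number | Dimension |
|---|---|---|
| Generate a fraction $\alpha$ of the facts ($m\ge m_0(\delta)$) | $1$ | at least $(\alpha-\delta)n$ |
| Error at most $\epsilon$ | $1$ | $(1-\Theta(\epsilon))n$ |
| Error at most $\epsilon$ | at most $1+c_0$ | $\Theta(n)$ |
| Error at most $\epsilon$ | fixed, above $\sqrt{2m-1}$ | at most $\operatorname{polylog} n$ |
| Relative margin $1-\epsilon$ | fixed, below $\sqrt{2m-1}$ | $\Theta(n)$ |
| Relative margin $1-\epsilon$ | $\sqrt{2m-1}$ | $O(1)$ |

*Table 1: Results for a fixed number $m\ge2$ of random one-to-one relations as $n\to\infty$. Here $\epsilon,c_0>0$ are sufficiently small constants.*

## 3 Generating One-to-One Relations

Let the entities be $1,\dots,n$, where $n\ge4$, and let the relations be permutations $\pi_1,\dots,\pi_m$. The *facts* of relation $r$ are the $n$ pairs $(h,\pi_rh)$. We write $\mathbb E_r$ for the average over relations.

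A *model* consists of vectors $x_1,\dots,x_n\in\mathbb R^d$ and invertible matrices $R_{r1},R_{r2}\in\mathbb R^{d\times d}$. For a knowledge vector $c$ uniform on the unit sphere, it generates $(h,t)$ under relation $r$ with probability

$$p_r(h,t)=\mathbb E_c\big[f_h(R_{r1}c)\,f_t(R_{r2}c)\big],\qquad f_h(a)=\frac{\exp(x_h^\top a)}{\sum_{t}\exp(x_t^\top a)}. \tag{1}$$

The *condition number* of a model is the largest condition number of its matrices. RelWalk is the case of orthogonal matrices. The *error* of a model is its average total variation distance from the uniform distribution on the facts:

$$\mathrm{err}=1-\mathbb E_r\sum_h\min\{1/n,\;p_r(h,\pi_rh)\}.$$

We call a fact *$\delta$-stored* if its probability is at least $\delta/n$.

In the original formulation the tail is emitted from a nearby vector $c'$, and the derivation needs $\|R_{r2}^\top x_t\|\,\|c-c'\|$ to be small. Suppose only that this quantity is always at most a constant $b$. Replacing $c'$ by $c$ then changes each probability by a factor of at most $e^{2b}$ and preserves the law of the head. The error is at most the probability of a non-fact plus the distance of the head from uniform, so it grows by a factor of at most $1+e^{2b}$. Our lower bounds for (1) thus extend to such slow walks, with constants depending on $b$.

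To measure expansion, let $\mathbb E_\pi$ denote the average over the $2m$ permutations $\pi_r^{\pm1}$. Let $\lambda$ be the norm of the operator $F\mapsto\mathbb E_\pi F\circ\pi$ on mean-zero functions of four distinct entities. For $j\le4$ and functions $F,F'$ on the $N_j$ ordered $j$-tuples of distinct entities, it follows that

$$\Big|\mathbb E_\pi\sum_aF(a)F'(\pi a)-\frac{\sum_aF(a)\sum_aF'(a)}{N_j}\Big|\le\lambda\|F\|_2\|F'\|_2. \tag{2}$$

For a fixed number $m\ge2$ of independent uniform permutations, with probability tending to 1 as $n\to\infty$,

$$\lambda\le\frac{\sqrt{2m-1}}{m}+o(1) \tag{3}$$

(Chen et al., 2024; see also Cassidy, 2024, Theorems 1.3 and 1.10). This is the only property of random relations that we use.

The latent vectors that favour a given entity will be described by a convex cone. Let $g$ be a standard Gaussian vector with law $\gamma$, and let $\Phi$ be the normal distribution function. For a set $C$ of positive measure, define the centroid $\mu(C)=\mathbb E[g\mid g\in C]$ and the second moment $\Psi(C)=\mathbb E[gg^\top\mid g\in C]$.

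**Lemma 1 (Cone Lemma).** *Let $C$ be a closed convex cone with $0<\gamma(C)<1$. Put $\mu=\mu(C)$ and $\Sigma=\Psi(C)-\mu\mu^\top$.*

*(a) $\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)=\|\mu\|^2\ge1/2$.*

*(b) If $\gamma(C)=\Phi(-z)$ with $z>0$, then $\Psi(C)$ has an eigenvalue of at most $2\|\mu\|^4/z^2$.*

*(c) If $C'\subseteq C$ and $\gamma(C')=\alpha\gamma(C)>0$, then for an absolute constant $c_1>0$,*
$$\|\mu(C')-\mu\|^2\le\frac{1-\alpha}{\alpha},\qquad c_1\alpha^2\Psi(C)\preceq\Psi(C')\preceq\alpha^{-1}\Psi(C).$$

*(d) If $I\preceq\Gamma\preceq(1+s)I$ with $s\le1/2$, then $\|\mu(\Gamma^{-1/2}C)-\mu\|\le5\sqrt s\,\|\mu\|$.*

The lemma is proved in Appendix A. Parts (a)–(c) lead to our main theorem.

**Theorem 1 (Capacity Theorem).** *For every $\delta\in(0,1)$ there are $\lambda_0>0$ and $n_0$ with the following property. If $\lambda\le\lambda_0$ and $n\ge n_0$, then every orthogonal model of dimension $d$ satisfies*
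$$\mathbb E_r\,\#\{h:\ p_r(h,\pi_rh)\ge\delta/n\}\le d+\delta n,$$
*and hence $\mathrm{err}\ge1-d/n-2\delta$. By (3), this holds with high probability for any fixed number $m\ge m_0(\delta)$ of random relations.*

*Proof sketch.* We attach to each entity a cone of measure about $1/n$, so that a stored fact gives two cones that overlap after a rotation. By Lemma 1, such a cone has either a long centroid or a small, nonzero number of very thin directions. In either case it determines a subspace of bounded dimension. For a stored fact, the rotation maps the subspace of the head almost exactly to that of the tail. Expansion then shows that a rotation can do this for only about $d$ facts. Appendix B gives the full proof, which provides no explicit value of $\lambda_0$. ∎

The coefficient of $d$ cannot be reduced. Suppose that $d>\delta n$ divides $n$. Split the entities into $d$ equal groups and give group $i$ the vector $Le_i$. Each relation induces a regular bipartite multigraph on the groups, which has a perfect matching. Take $R_{r1}=I$, and let $R_{r2}$ be the permutation matrix of that matching. As $L\to\infty$, each of the $d$ matched facts has probability tending to $d/n^2>\delta/n$.

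## 4 Relaxing Orthogonality

### 4.1 Nearly Orthogonal Matrices

We now derive bounds that are informative for as few as two relations. Let $P_r$ be the permutation matrix for which row $h$ of $P_rX$ is row $\pi_rh$ of $X$.

**Lemma 2 (Rank Lemma).** *Let $X\in\mathbb R^{n\times d}$ have zero column sums and $\|X\|_F=1$. For $d\times d$ matrices $A_r$, put $\theta_r=\|P_rX-XA_r\|_F$. Then $\lambda+(1-\lambda)\frac d{n-1}$ is at least*

*(a) $1-\mathbb E_r\theta_r^2$, if every $A_r$ is orthogonal;*

*(b) $\frac{2\chi}{1+\chi^2}-3\,\mathbb E_r\theta_r$, if every $A_r$ has condition number at most $\chi^2$.*

*Proof.* Let $S=(XX^\top)^{1/2}$ and $H=I-\mathbf 1\mathbf 1^\top/n$, and write $S=\frac{\operatorname{tr}S}{n-1}H+S^\circ$. The two terms are orthogonal. The first is invariant under permutations, and has squared Frobenius norm $(\operatorname{tr}S)^2/(n-1)\le d/(n-1)$. Both the diagonal and the off-diagonal entries of $S^\circ$ sum to zero. Hence (2) with $j=1,2$ gives

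$$\mathbb E_r\langle S,P_rSP_r^\top\rangle\le\lambda+(1-\lambda)\frac d{n-1}.$$

Put $S_r=(XA_rA_r^\top X^\top)^{1/2}$. Araki and Yamagami (1981) showed that $Y\mapsto(YY^\top)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. Thus $\|P_rSP_r^\top-S_r\|_F\le\sqrt2\,\theta_r$.

In case (a) we have $S_r=S$, so $\langle S,P_rSP_r^\top\rangle\ge1-\theta_r^2$.

In case (b) we use the argument of Kantorovich's inequality. Let the singular values of $A_r$ lie in $[a,b]$, where $b=\chi^2a$. The square root is operator monotone, so $aS\preceq S_r\preceq bS$. Expanding $\langle bS-S_r,S_r-aS\rangle\ge0$ gives

$$(a+b)\langle S,S_r\rangle\ge\|S_r\|_F^2+ab\ge2\sqrt{ab}\,\|S_r\|_F.$$

Since $\|S_r\|_F\ge1-\theta_r$, we obtain $\langle S,P_rSP_r^\top\rangle\ge\frac{2\chi}{1+\chi^2}-(1+\sqrt2)\theta_r$. ∎

**Theorem 2.** *There is an absolute constant $c_2>0$ such that every model of dimension $d\le n-1$ and condition number at most $\chi$ satisfies*
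$$\mathrm{err}+(\chi-1)\ \ge\ c_2(1-\lambda)\Big(1-\frac d{n-1}\Big).$$
*Conversely, the infimum of the error over orthogonal models of dimension $d$ is at most $2\big(1-\frac d{n-1}\big)$.*

For two random relations, $\lambda\le\sqrt3/2+o(1)$. The two bounds for orthogonal models then agree up to a constant factor for every $1\le d\le n-1$.

*Proof sketch.* An accurate model nearly always emits its most probable entity. The cones on which each entity is most probable are therefore nearly permuted by the relations. By Lemma 1, the directions of their centroids are nearly permuted by orthogonal matrices, and Lemma 2(a) applies. See Appendix C for the full proof. ∎

### 4.2 Well-Conditioned Matrices

The situation changes when the matrices may stretch some directions by a constant factor $\chi$. Let $q=2m-1$. Let $W$ be the set of reduced words of length at most $\ell$ in the free group on $s_1,\dots,s_m$, where $s_r$ acts on the entities as $\pi_r$. Given unit vectors $z_1,\dots,z_n$, define the block vectors

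$$x_h=\big(\chi^{-|w|}z_{w(h)}\big)_{w\in W}. \tag{4}$$

Suppose that $w$ and $v=ws_r$ both lie in $W$. Then block $v$ of $x_h$ and block $w$ of $x_{\pi_rh}$ are multiples of the same vector $z_{v(h)}$, and their weights differ by a factor of $\chi$.

Let $R_{r1}^\top$ keep every block in place. Let $R_{r2}^\top$ move each such block $w$ to position $v$, and move the remaining blocks bijectively to the remaining positions. In each matched pair, the block with the smaller weight is also multiplied by $\chi$. All singular values of both matrices are then $1$ or $\chi$. Only words of length $\ell$ can be unmatched, so

$$\|R_{r1}^\top x_h-R_{r2}^\top x_{\pi_rh}\|\le2\eta,\qquad\eta^2=2mq^{\ell-1}\chi^{-2\ell}. \tag{5}$$

When $\chi^2>q$, this mismatch decays exponentially in $\ell$.

**Theorem 3.** *Fix $m$ and $\chi>\sqrt{2m-1}$. For any $m$ permutations and any $\epsilon\in(0,1/2]$, there is a model with condition number at most $\chi$, error at most $\epsilon$ and dimension at most $(\epsilon^{-1}\log n)^{O_{m,\chi}(1)}$.*

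The proof, given in Appendix D, uses (4) with nearly orthogonal vectors $z_h$.

## 5 Consequences for Learning KG Embeddings

### 5.1 Ranking and Margins

RelWalk is trained to give the facts a higher score

$$\mathrm{sc}_r(h,t)=\|R_{r1}^\top x_h+R_{r2}^\top x_t\|^2$$

than corrupted pairs. Obtaining the correct order is easy. Let the $z_h$ be the vertices of a regular $n$-gon on the unit circle. Let $x_h$ be $(z_h,z_{\pi_1^{-1}h},\dots,z_{\pi_m^{-1}h})$ followed by $m$ zero blocks. Take $R_{r2}=I$, and let the block permutation $R_{r1}^\top$ move block $0$ to position $r$ and blocks $1,\dots,m$ to the zero positions. Then

$$\mathrm{sc}_r(h,t)=2(m+1)+2\langle z_h,z_{\pi_r^{-1}t}\rangle,$$

which is maximal exactly on the facts. Thus an orthogonal model of dimension $4m+2$ ranks perfectly, even when Theorem 1 forces its error to be close to 1.

A large margin is harder to obtain. We say that a model has *relative margin* $\beta$ if, for every relation, the mean score of all $n^2$ pairs is positive and the mean score of the facts is at least $1+\beta$ times as large. The proof below shows that $\beta\le1$. A centred regular simplex attains $\beta=1$ with orthogonal matrices in dimension $n-1$.

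**Theorem 4 (Threshold Theorem).** *Let $0<\epsilon<1$.*

*(a) Every model with condition number at most $\chi$ and relative margin $1-\epsilon$ satisfies*
$$\lambda+(1-\lambda)\frac d{n-1}\ge\frac{2\chi}{1+\chi^2}-5\chi\sqrt\epsilon.$$
*In particular, fix $m\ge2$ and $1\le\chi<\sqrt{2m-1}$, and let $\epsilon$ be small enough in terms of $m$ and $\chi$. For random relations, $d=\Omega(n)$ with high probability.*

*(b) For any $m$ permutations, there is a model with condition number at most $\sqrt{2m-1}$ and relative margin $1-\epsilon$ whose dimension depends only on $m$ and $\epsilon$.*

*Proof.* Let $\bar x$ be the mean entity vector, and let $X$ have rows $x_h-\bar x$. Put $Y=XR_{r1}$ and $Y'=P_rXR_{r2}$. Expanding the squares, the ratio of the two mean scores is

$$1+\frac{2\langle Y,Y'\rangle}{\|Y\|_F^2+\|Y'\|_F^2+n\|(R_{r1}+R_{r2})^\top\bar x\|^2}. \tag{6}$$

(a) By (6), $X\neq0$ and the cosine between $Y$ and $Y'$ is at least $1-\epsilon$. Normalise so that $\|X\|_F=1$. For some $b>0$ we have $\|Y'-bY\|_F\le\sqrt{2\epsilon}\,\|Y'\|_F$. The matrix $A_r=bR_{r1}R_{r2}^{-1}$ has condition number at most $\chi^2$, and

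$$\|P_rX-XA_r\|_F=\|(Y'-bY)R_{r2}^{-1}\|_F\le\chi\sqrt{2\epsilon}.$$

Lemma 2(b) gives the inequality. The function $2\chi/(1+\chi^2)$ is strictly decreasing for $\chi\ge1$, and equals $\sqrt{2m-1}/m$ at $\chi=\sqrt{2m-1}$. The last claim therefore follows from (3).

(b) Use (4) with $\chi^2=q$ and the regular $n$-gon, so that $\bar x=0$. The words of each length $1,\dots,\ell$ contribute exactly $\eta^2$ to $\|x_h\|^2$. Hence $\|Y\|_F^2$ and $\|Y'\|_F^2$ are at least $n\ell\eta^2$, whereas $\|Y-Y'\|_F^2\le4n\eta^2$ by (5). By (6), the relative margin is at least $1-2/\ell$. Take $\ell=\lceil2/\epsilon\rceil$. ∎

### 5.2 Low-Rank Relation Matrices

Bollegala et al. (2021) also compress each relation matrix to the identity plus a matrix of rank $K$. If the compressed matrices remain orthogonal, this cannot avoid our lower bound.

**Corollary 1.** *An orthogonal model of any dimension with $\operatorname{rank}(R_{ri}-I)\le K$ for all $r,i$ has $\mathrm{err}\ge c_2(1-\lambda)\big(1-\frac{2mK}{n-1}\big)$.*

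The proof is at the end of Appendix C.

## 6 Conclusion

On one-to-one relations that expand well enough, RelWalk with a slow walk generates at most about $d$ facts per relation, whatever its entity vectors are. For a fixed number of such relations, a constant condition number suffices to reduce the dimension from linear to polylogarithmic. For nearly maximal margins on random relations, the critical condition number is exactly $\sqrt{2m-1}$. Whether it is also critical for the total variation error remains open.

## A Proof of the Cone Lemma

We use the following standard facts.

1. A Gaussian vector with identity covariance, conditioned on a convex set, has covariance at most $I$, and its linear functionals are log-concave (Brascamp and Lieb, 1976).
2. A nonnegative log-concave variable satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$ (Karlin et al., 1961).
3. A variable with a log-concave density satisfies $\Pr[Z^2\le s^2\,\mathbb EZ^2]\le K_0s$ for an absolute constant $K_0$ (Carbery and Wright, 2001).
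4. If $\gamma(C)=\Phi(-z)$, then the $s$-neighbourhood of $C$ has measure at least $\Phi(-z+s)$. An $L$-Lipschitz function $V$ of $g$ satisfies $\operatorname{Var}V\le L^2$ and $\mathbb Ee^{a(V-\mathbb EV)}\le e^{a^2L^2/2}$ for all real $a$ (Ledoux, 2001).

We also use the function

$$F(y)=\Pr[g+y\in C]=\int_Ce^{\langle y,a\rangle-\|y\|^2/2}\,d\gamma(a),\qquad\nabla\log F(0)=\mu.$$

Let $\varrho$ be the distance from $\mu$ to the boundary of $C$. A supporting hyperplane at a nearest boundary point passes through the origin, because $C$ is a cone. Its inner unit normal $u$ satisfies $\langle u,\cdot\rangle\ge0$ on $C$ and $\langle u,\mu\rangle=\varrho$. By fact 2,

$$u^\top\Psi(C)u\le2\varrho^2,\qquad u^\top\Sigma u\le\varrho^2\le\|\mu\|^2. \tag{7}$$

**(a)** Fact 1 gives $\Sigma\preceq I$. The length of $g$ is independent of its direction, so $\operatorname{tr}\Psi(C)=\operatorname{tr}I$. By (7),

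$$\|\mu\|^2=\operatorname{tr}(I-\Sigma)\ge1-u^\top\Sigma u\ge1-\|\mu\|^2.$$

**(b)** The cone is closed under addition, and contains the ball of radius $s\varrho$ about $s\mu$ for each $s\ge0$. Hence $C-s\mu$ contains the $s\varrho$-neighbourhood of $C$. By fact 4, $F(s\mu)\ge\Phi(-z+s\varrho)$, with equality at $s=0$. Comparing logarithmic derivatives at $0$ gives

$$\|\mu\|^2\ge\varrho\,\frac{\Phi'(-z)}{\Phi(-z)}\ge\varrho z.$$

The claim follows from (7).

**(c)** Work under $\gamma$ conditioned on $C$, and let $Z=\langle v,g\rangle$ for a unit vector $v$. Since $\operatorname{Var}Z\le1$,

$$|\mathbb E[Z\mid C']-\mathbb EZ|=\frac{|\operatorname{Cov}(Z,\mathbf 1_{C'})|}{\alpha}\le\sqrt{\frac{1-\alpha}{\alpha}}.$$

This step is also valid when $C$ is the whole space. Clearly $\mathbb E[Z^2\mid C']\le\mathbb EZ^2/\alpha$. By fact 3, $Z^2\ge(\alpha/2K_0)^2\,\mathbb EZ^2$ on at least half of $C'$. This gives the lower bound with $c_1=1/(8K_0^2)$.

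**(d)** Define $\psi$ by $F(y)=\gamma(C)\exp(\langle\mu,y\rangle-\psi(y))$. Then $\psi(0)=0$ and $\nabla\psi(0)=0$. The Hessian of $\psi$ at $y$ is $I$ minus the covariance of $\mathcal N(y,I)$ conditioned on $C$, so it lies between $0$ and $I$. Thus $\psi$ is convex and nonnegative, and

$$0\le\psi(y-\nabla\psi(y))\le\psi(y)-\tfrac12\|\nabla\psi(y)\|^2.$$

It follows that $\|\nabla\psi\|^2\le2\psi$ and that $\sqrt{2\psi}$ is 1-Lipschitz.

Let $\xi$ be an independent standard Gaussian vector. Because $C$ is a cone, $\mathbb EF(\sqrt s\,\xi)=\gamma(C)$. Put $V=\sqrt{2\psi(s\mu+\sqrt s\,\xi)}$ and $\bar V=\mathbb EV$. Absorbing the factor $e^{\langle\mu,y\rangle}$ into the Gaussian density gives $\mathbb Ee^{-V^2/2}=e^{-s\|\mu\|^2/2}$. Since $V^2\ge2\bar VV-\bar V^2$, fact 4 yields

$$e^{-s\|\mu\|^2/2}\le e^{\bar V^2/2}\,\mathbb Ee^{-\bar VV}\le e^{-(1-s)\bar V^2/2}.$$

Therefore $\bar V^2\le2s\|\mu\|^2$, and by (a),

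$$\mathbb EV^2\le\bar V^2+s\le4s\|\mu\|^2. \tag{8}$$

Now let $N=\Gamma-I$ and $\mu'=\mu(\Gamma^{-1/2}C)$. We have $\Pr[\Gamma^{1/2}g+y\in C]=\mathbb EF(y+N^{1/2}\xi)$. Taking logarithmic gradients at $y=0$, and absorbing the linear factor as before, gives

$$\Gamma^{-1/2}\mu'=\mu-\frac{\mathbb E[e^{-\psi(Y)}\nabla\psi(Y)]}{\mathbb Ee^{-\psi(Y)}},\qquad Y=N\mu+N^{1/2}\xi.$$

Weighting by $e^{-\psi}$ can only decrease the mean of $\psi$. Adding independent centred noise to $Y$ can only increase it, by convexity. Hence

$$\|\Gamma^{-1/2}\mu'-\mu\|\le\sqrt{2\,\mathbb E\psi(Y)}\le\sqrt{2\,\mathbb E\psi(N\mu+\sqrt s\,\xi)}\le\sqrt{\mathbb EV^2}+s\|\mu\|\le3\sqrt s\,\|\mu\|,$$

where the last two steps use the Lipschitz property and (8). Multiplying by $\Gamma^{1/2}$, we obtain

$$\|\mu'-\mu\|\le\big(3\sqrt{1+s}\,\sqrt s+s/2\big)\|\mu\|\le5\sqrt s\,\|\mu\|.\qquad∎$$

## B Proof of the Capacity Theorem

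Throughout this appendix we consider a sequence of KGs with $n\to\infty$ and $\lambda\to0$. The number of relations and the dimension may vary arbitrarily. All $o(\cdot)$ terms are uniform in $r$. For nonnegative quantities we use $\mathbb E_r\le2\,\mathbb E_\pi$ without further comment.

### B.1 Matching Subspaces

**Lemma 3.** *Let $A,B$ be $n\times n$ matrices with zero diagonal, whose rows and columns all have norm $O(1)$. If the operator norm $\|A\|$ is $o(\sqrt n)$, then*
$$\mathbb E_r\max_{\|a\|_\infty,\|b\|_\infty\le1}\ \sum_{h,t}a_hb_tA_{ht}B_{\pi_rh,\pi_rt}=o(n).$$

*Proof.* Fix $L\ge1$. The constants in $O(\cdot)$ below do not depend on $L$. Write $A=A'+A''$, where $A''$ holds the entries of absolute value above $L/\sqrt n$, and split $B$ in the same way. Then

$$\sum_{h,t}|A_{ht}|=O(n^{3/2}),\qquad\sum_{h,t}|A''_{ht}|=O(n^{3/2}/L),$$

and likewise for $B$. Apply (2) with $j=2$ to the absolute values. Replacing $A,B$ by $A',B'$ changes the quantity in the lemma by at most $O(n/L)+o(n)$.

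Each entry of $A'A'^\top A'$ is $O(\|A'\|_F)=O(\sqrt n)$. Therefore

$$\operatorname{tr}(A'A'^\top)^2=\langle A-A'',A'A'^\top A'\rangle\le\|A\|\,\|A'\|_F^3+O(n^2/L)=o(n^2)+O(n^2/L).$$

Also $\operatorname{tr}(B'B'^\top)^2\le\|B\|_F^4=O(n^2)$.

Define $F_A(a)=A'_{a_1a_2}A'_{a_3a_2}A'_{a_3a_4}A'_{a_1a_4}$, and define $F_B$ likewise. These functions are bounded by $L^4/n^2$, and their sums over all 4-tuples are the two traces above. The matrix $M_\pi=(A'_{ht}B'_{\pi h,\pi t})_{h,t}$ satisfies

$$\operatorname{tr}(M_\pi M_\pi^\top)^2=\sum_aF_A(a)F_B(\pi a).$$

The $O(n^3)$ tuples with a repeated entry contribute $o(1)$ to this sum, and $o(n^2)$ to the two traces. So (2) with $j=4$ gives

$$\mathbb E_\pi\|M_\pi\|^4\le O(1/L)+\lambda L^8+o(1).$$

Since $a^\top M_\pi b\le n\|M_\pi\|$, the quantity in the lemma is at most $O(nL^{-1/4})+o(n)$. As $L$ is arbitrary, the lemma follows. ∎

**Lemma 4.** *Fix an integer $k\ge1$ and $\rho,\delta\in(0,1)$. Give some of the entities nonzero orthogonal projections $T_h$ on $\mathbb R^D$, each of rank at most $k$. Assume that, for every nonzero orthogonal projection $T$,*
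$$\#\{h:\|T_h-T\|\le11\rho\}\le\delta n. \tag{9}$$
*Let $Q_r$ be orthogonal matrices. Let $\mathcal F_r$ be a set of facts $(h,t)$ of relation $r$ with $\|Q_rT_hQ_r^\top-T_t\|\le\eta$, where $\eta\to0$. Then*
$$\mathbb E_r|\mathcal F_r|\le D+4\delta n+o(n).$$

*Proof.* We may assume $D\le n$. Let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $\sum_hT_h$, padded with zeros. They sum to at most $kn$. Let the integer $s$ tend to infinity slowly, at a rate fixed in Step 1. For some $J\in\{2,4,\dots,2^s\}$ we have $\sum_{J<i\le2J}\kappa_i\le kn/s$. Let $\Pi$ project onto the top $\min(J,D)$ eigenvectors.

Let $u_{h1},\dots,u_{hk}$ be an orthonormal basis of the range of $T_h$, padded with zeros. For entities without a projection, let all these vectors be zero. Put

$$b_{hi}=(I-\Pi)u_{hi},\qquad\Omega=\sum_{h,i}b_{hi}b_{hi}^\top.$$

By the choice of $J$,

$$\operatorname{tr}(\Pi'\Omega)=o(n)\quad\text{for every orthogonal projection }\Pi'\text{ of rank at most }J. \tag{10}$$

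In particular $\|\Omega\|=o(n)$. Call $h$ *low* if $\|(I-\Pi)T_h\|\le\rho$.

**Step 1: facts between two low entities.** A low entity has $\|T_h-\Pi T_h\Pi\|\le2\rho$. Cover the operators of norm at most 1 on the range of $\Pi$ by sets of diameter $\rho$. This divides the low entities into classes, within which the $T_h$ are at distance at most $5\rho$. The number of classes is bounded in terms of $s$ and $\rho$.

For classes $K,K'$, let $Z_\pi=|\pi K\cap K'|$. Applying (2) with $j=1$ to $Z_\pi$, and with $j=2$ to $Z_\pi(Z_\pi-1)$, gives

$$\mathbb E_\pi\big(Z_\pi-|K||K'|/n\big)^2\le3\lambda n^2+n.$$

Choose $s$ to grow so slowly that $\mathbb E_r\sum_{K,K'}\big|Z_{\pi_r}-|K||K'|/n\big|=o(n)$.

Fix $r$, a class $K$ and $h_0\in K$. If a fact of $\mathcal F_r$ leads from $K$ to $K'$, then every $t\in K'$ satisfies

$$\|T_t-Q_rT_{h_0}Q_r^\top\|\le10\rho+\eta\le11\rho.$$

By (9), these classes $K'$ have total size at most $\delta n$. On average over $r$, at most $\delta n+o(n)$ facts of $\mathcal F_r$ therefore join two low entities.

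**Step 2: the other facts match residual directions.** Fix $r$ and write $Q=Q_r$. For any other fact $(h,t)\in\mathcal F_r$, there are unit vectors $u,u'$ in the ranges of $T_h,T_t$ with $\|Qu-u'\|\le2\eta$, such that one of

$$b=(I-\Pi)u,\qquad b'=(I-\Pi)u'$$

has norm above $\rho$. Since $Qb-b'=(Qu-u')+\Pi u'-Q\Pi u$,

$$\|Qb-b'\|^2\le4\eta+\langle Qb,\Pi u'\rangle+\langle b',Q\Pi u\rangle\le4\eta+\|\Pi Qb\|+\|\Pi Q^\top b'\|.$$

Summed over these facts, $\|\Pi Qb\|^2$ is at most $\operatorname{tr}(Q^\top\Pi Q\,\Omega)$, which is $o(n)$ by (10). The same holds for $\|\Pi Q^\top b'\|^2$. By the Cauchy–Schwarz inequality, $\sum\|Qb-b'\|^2=o(n)$.

Drop the $o(n)$ facts with $\|Qb-b'\|>\rho/2$. For the rest, put $w_h=b/\|b\|$ and $w'_h=b'/\|b'\|$. Then

$$\sum_h\|Qw_h-w_h'\|^2=o(n). \tag{11}$$

Moreover, $w_h$ is a linear combination of the $b_{hi}$, and $w'_h$ of the $b_{\pi_rh,i}$, with coefficients of absolute value at most $2/\rho$.

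**Step 3: counting the matched directions.** Put $\zeta=\delta/k$ and $\Lambda=I+\zeta\Omega$, so that $\operatorname{tr}\Lambda\le D+\delta n$. Consider the $kn\times kn$ Gram matrix

$$G^{ij}_{ht}=b_{hi}^\top\Lambda^{-1/2}b_{tj}.$$

It has the same nonzero eigenvalues as $\Omega\Lambda^{-1/2}$. Hence

$$\|G\|_F^2\le kn/\zeta,\qquad\|G\|\le\sqrt{\|\Omega\|/\zeta}=o(\sqrt n).$$

Discard the entities whose $k$ rows of $G$ have total squared norm above $k/(\zeta\delta)$. There are at most $\delta n$ of them, which costs at most $2\delta n$ facts per relation. In each block $G^{ij}$, set the diagonal and the discarded rows and columns to zero. The resulting matrices do not depend on $r$, and they satisfy the hypotheses of Lemma 3.

Let $\mathcal H$ be the set of heads of the surviving facts from Step 2, and let $M=\sum_{h\in\mathcal H}w'_hw_h^\top$. Note that

$$\|\Lambda^{1/4}Q\Lambda^{1/4}\|_F^2=\langle\Lambda^{1/2},Q\Lambda^{1/2}Q^\top\rangle\le\operatorname{tr}\Lambda.$$

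By (11) and the Cauchy–Schwarz inequality,

$$|\mathcal H|-o(n)\le\langle Q,M\rangle\le\sqrt{D+\delta n}\;\|\Lambda^{-1/4}M\Lambda^{-1/4}\|_F.$$

The square of the last norm equals

$$\sum_{h,h'\in\mathcal H}\big(w_h^\top\Lambda^{-1/2}w_{h'}\big)\big(w_h'^\top\Lambda^{-1/2}w'_{h'}\big).$$

The diagonal terms total at most $|\mathcal H|$. Expanding in the $b_{hi}$ writes the off-diagonal part as $k^4$ sums of the form in Lemma 3, with bounded weights. Its absolute value $e_r$ thus satisfies $\mathbb E_re_r=o(n)$. We obtain

$$|\mathcal H|^2\le(D+\delta n)|\mathcal H|+2ne_r+o(n^2),$$

so $\mathbb E_r|\mathcal H|\le D+\delta n+o(n)$. Adding the facts from Step 1 and the dropped facts proves the lemma. ∎

### B.2 From Stored Facts to Subspaces

Suppose that Theorem 1 fails for some $\delta_0$. Then there is a sequence of counterexamples with $n\to\infty$ and $\lambda\to0$. Put $\delta=\delta_0/13$. We show that, along a subsequence, the average number of $\delta$-stored facts is at most $d+12\delta n+o(n)$, which is a contradiction.

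We will discard four sets of at most $\delta n$ entities each, none depending on $r$. This costs at most $8\delta n$ facts per relation. A *remaining fact* is a $\delta$-stored fact between entities that have not been discarded.

**Step 1: cones.** Discard the entities with $\mathbb E_cf_h(c)>1/(\delta n)$. Let $\alpha=\delta^2/4$. For $f,f'\in[0,1]$ we have

$$ff'\le\alpha(f+f')+\mathbf 1[f\ge\alpha,\ f'\ge\alpha].$$

By orthogonality, $R_{r1}c$ and $R_{r2}c$ are uniform on the sphere. Each remaining fact $(h,t)$ therefore satisfies

$$\Pr_c\big[f_h(R_{r1}c)\ge\alpha,\ f_t(R_{r2}c)\ge\alpha\big]\ge\frac\delta n-\frac{2\alpha}{\delta n}=\frac\delta{2n}. \tag{12}$$

Let $C_h\subset\mathbb R^{d+1}$ be the closure of

$$\big\{(y,y_0):\ y_0>0,\ f_h\big(y/(\sqrt d\,y_0)\big)\ge\alpha^2\big\}.$$

It is a convex cone, because $\log f_h$ is concave. Almost every point lies in at most $\alpha^{-2}$ of these cones.

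For a standard Gaussian $(y,y_0)$, write $y/(\sqrt d\,y_0)=\beta c$, where $c=y/\|y\|$ is uniform and independent of $\beta$. The probability that $\|y\|/\sqrt d\in[1/2,3]$ is bounded below by an absolute constant, by the Paley–Zygmund and Markov inequalities. Hence $\Pr[1\le\beta\le2]\ge c_3$ for an absolute $c_3>0$. For $\beta\ge1$,

$$f_h(\beta a)=\frac{f_h(a)^\beta}{\sum_tf_t(a)^\beta}\ge f_h(a)^\beta.$$

With $Q_r=(R_{r2}R_{r1}^\top)\oplus1$, inequality (12) thus gives $\gamma(Q_rC_h\cap C_t)\ge c_3\delta/(2n)$.

Discard the entities with $\gamma(C_h)>\alpha^{-2}/(\delta n)$, and ignore those that occur in no remaining fact. For a constant $\Delta$ depending only on $\delta$, almost every point now lies in at most $\Delta$ cones, and

$$\frac1{\Delta n}\le\gamma(C_h)\le\frac\Delta n,\qquad\gamma(Q_rC_h\cap C_t)\ge\frac1{\Delta n}$$

for all remaining entities and facts. Write $\mu_h=\mu(C_h)$ and $\Psi_h=\Psi(C_h)$. Applying Lemma 1(c) to the intersection, each remaining fact satisfies

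$$\|Q_r\mu_h-\mu_t\|\le2\Delta,\qquad c_1\Delta^{-6}\,\Psi_t\preceq Q_r\Psi_hQ_r^\top\preceq c_1^{-1}\Delta^6\,\Psi_t. \tag{13}$$

Furthermore, $\sum_h\gamma(A\cap C_h)\le\Delta\gamma(A)$ for every measurable set $A$, so

$$\#\{h:\gamma(A\mid C_h)\ge1/2\}\le2\Delta^2n\,\gamma(A). \tag{14}$$

**Step 2: short and long centroids.** Pass to a subsequence along which $\frac1n\#\{h:\|\mu_h\|^2\le k\}$ converges for every integer $k$. The limits increase with $k$ and are bounded. We can therefore fix $k\ge1$, and let $k'\to\infty$ slowly, so that at most $\delta n$ entities have $k<\|\mu_h\|^2\le k'$. Discard them. Call the other entities *short* if $\|\mu_h\|^2\le k$, and *long* otherwise. By (13), for large $n$ no remaining fact joins a short entity to a long one.

For a long entity, let $T_h$ project onto $\mu_h$. By (13), a remaining fact between long entities satisfies $\|Q_rT_hQ_r^\top-T_t\|\le2\Delta/\sqrt{k'}=o(1)$.

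For a short entity, Lemma 1(a) shows that $\|\Psi_h\|\le1+k$, and that $\Psi_h$ has at most $2k$ eigenvalues in $[0,1/2]$. By Lemma 1(b) and $\gamma(C_h)\le\Delta/n$, its least eigenvalue is at most some $\sigma=o(1)$ that does not depend on $h$.

Let $N=\lceil2k/\delta\rceil$ and $\omega=(2\sigma)^{-1/N}$, so that $\omega\to\infty$. Divide $(\sigma,1/2]$ into $N$ intervals of the form $(\tau,\tau\omega]$. One of them contains an eigenvalue of $\Psi_h$ for at most $\delta n$ short entities. Fix this interval, for which $\tau=o(1)$, and discard those entities.

For the other short entities, let $T_h$ project onto the eigenvectors of $\Psi_h$ with eigenvalue at most $\tau$. Its rank is between $1$ and $2k$. For a remaining fact between short entities and a unit vector $u$ in the range of $T_h$, (13) gives

$$\tau\omega\,\|(I-T_t)Q_ru\|^2\le(Q_ru)^\top\Psi_t(Q_ru)\le c_1^{-1}\Delta^6\tau.$$

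The same holds with the roles of head and tail exchanged. Hence $\|Q_rT_hQ_r^\top-T_t\|=o(1)$ in this case too.

**Step 3: no projection is popular.** We verify (9) for a small constant $\rho\le1/22$. Let $v$ be a unit vector in the range of $T$. If $\|T_h-T\|\le11\rho$, then $\|(I-T_h)v\|\le11\rho$.

If $h$ is long, then $|\langle v,\mu_h\rangle|\ge\sqrt{k'}/2$. By Chebyshev's inequality, at least half of $C_h$ lies in $\{|\langle v,g\rangle|\ge\sqrt{k'}/2-2\}$. This set has measure $o(1)$, so by (14) there are $o(n)$ such entities.

If $h$ is short, then $v^\top\Psi_hv\le a^2$, where $a^2=\tau+(1+k)(11\rho)^2$. By Markov's inequality, at least half of $C_h$ lies in the slab $\{|\langle v,g\rangle|\le\sqrt2a\}$, whose measure is at most $2a$. By (14) there are at most $4\Delta^2an$ such entities.

Thus (9) holds for large $n$ once $\rho$ is small enough in terms of $\delta$ and $k$. Lemma 4, with $D=d+1$ and rank bound $2k$, leaves at most $d+4\delta n+o(n)$ remaining facts per relation on average. Adding the $8\delta n$ discarded facts completes the proof. ∎

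## C Proof of Theorem 2

**Upper bound.** Give $d+1$ entities the vertices of a centred regular simplex, scaled by $L$, and give the others the zero vector. In each relation, at least $n-2(n-1-d)$ facts have both ends on the simplex. Extend these facts to a permutation of the vertices. Let $R_{r2}$ be the orthogonal matrix that realises it, and let $R_{r1}=I$. As $L\to\infty$, each of these facts has probability tending to $1/(d+1)\ge1/n$. The limiting error is at most $2(n-1-d)/n$.

**Lower bound.** Let $\epsilon_r$ be the error of relation $r$, and let $\epsilon=\mathbb E_r\epsilon_r$. We may assume that $\epsilon+\chi-1$ is below a small absolute constant. All constants in this proof are absolute.

Let $C_h=\{a:x_h^\top a\ge x_t^\top a\text{ for all }t\}$. If several entities share a vector, keep this cone for one of them and give the others $\{0\}$. The cones then partition $\mathbb R^d$ up to a null set. Let $\hat h(a)$ be the index of the cone containing $a$.

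Given $c$, the probability of generating a fact is at most $\max_hf_h(R_{r1}c)$, and at most $\max_tf_t(R_{r2}c)$. Its expectation is at least $1-\epsilon_r$. The generated pair thus equals $(\hat h(R_{r1}c),\hat h(R_{r2}c))$ with probability at least $1-2\epsilon_r$. The law of the latter pair is within $3\epsilon_r$ of uniform on the facts, and is unchanged when $c$ is replaced by $g$.

Consider the cones $R_{r1}^{-1}C_h$ and $R_{r2}^{-1}C_{\pi_rh}$ and their intersection. Let $e_{rh}$ be the sum of $|n\gamma(\cdot)-1|$ over these three sets. Then $\frac1n\sum_he_{rh}\le18\epsilon_r$. If $e_{rh}\le1/4$, Lemma 1(c) gives

$$\|\mu(R_{r1}^{-1}C_h)-\mu(R_{r2}^{-1}C_{\pi_rh})\|^2=O(e_{rh}). \tag{15}$$

Positive rescaling of a matrix does not change these cones. We may therefore write $R_{ri}=\Gamma_{ri}^{1/2}O_{ri}$, where $O_{ri}$ is orthogonal and $I\preceq\Gamma_{ri}\preceq\chi^2I$. Let $u_h=\mu(C_h)/\|\mu(C_h)\|$, or any unit vector if $\gamma(C_h)\in\{0,1\}$. Put $Q_r=O_{r2}O_{r1}^\top$. Combining (15) with Lemma 1(a) and (d), we obtain

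$$\|Q_ru_h-u_{\pi_rh}\|^2=O(e_{rh}+\chi-1). \tag{16}$$

This also holds trivially when $e_{rh}>1/4$.

Next, let $\bar u$ be the mean of the $u_h$. We claim that

$$\frac1n\sum_h\|u_h-\bar u\|^2>10^{-3}. \tag{17}$$

Otherwise $v=\bar u/\|\bar u\|$ satisfies $\frac1n\sum_h\|u_h-v\|^2\le0.002$, so at least $0.992n$ entities have $\|u_h-v\|\le1/2$. Choose $r$ with $\epsilon_r\le\epsilon$, and keep those of these entities that have $e_{rh}\le1/4$. Let $A$ be the union of their cones $\Gamma_{r1}^{-1/2}C_h$. Then $\gamma(A)\ge0.992-O(\epsilon)\ge0.98$.

By Lemma 1(d), the direction of the centroid of each such cone is within distance 1 of $v$. By Lemma 1(a), it follows that $\langle\mu(A),v\rangle\ge1/(2\sqrt2)$. However, the first estimate of Lemma 1(c), applied to the whole space, gives $\|\mu(A)\|\le1/7$. This contradiction proves (17).

Let $U$ have rows $u_h-\bar u$. Centring does not increase the Frobenius norm, so (16) and (17) give

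$$\mathbb E_r\|P_rU-UQ_r^\top\|_F^2=O(\epsilon+\chi-1)\,\|U\|_F^2.$$

By Lemma 2(a), the left-hand side is at least $(1-\lambda)\big(1-\frac d{n-1}\big)\|U\|_F^2$. This proves the theorem. ∎

**Proof of Corollary 1.** Let $E$ be the sum of the ranges of the matrices $R_{ri}-I$, so that $\dim E\le2mK$. Each $Q_r$ preserves $E$ and is the identity on $E^\perp$. Split $U=U_1+U_2$ according to $E\oplus E^\perp$. Lemma 2(a) applies to $U_1$ with dimension $\dim E$. For $U_2$, inequality (2) with $j=1$ gives

$$\mathbb E_r\|P_rU_2-U_2\|_F^2\ge2(1-\lambda)\|U_2\|_F^2.$$

Adding the two bounds replaces $d$ by $2mK$ in the last step of the proof above, which is the only step that involves $d$. ∎

## D Proof of Theorem 3

For a small absolute constant $a>0$, put

$$\rho=\frac{a\epsilon}{\log n},\qquad\tau=\frac{a\epsilon}{\sqrt{\log n}}.$$

By Hoeffding's inequality for random sign vectors, there are unit vectors $z_1,\dots,z_n$ in dimension $O(\rho^{-2}\log n)$ with $|\langle z_h,z_t\rangle|\le\rho$ for all $h\ne t$. Use them in (4), with the least $\ell\ge1$ for which $\eta\le a^2\epsilon^2/\log n$. Since $\chi^2>q$, we have $\ell=O_{m,\chi}(\log(\epsilon^{-1}\log n))$. As $|W|\le(2m+1)^\ell$, the dimension is as claimed.

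Fix $r$. The vectors $R_{r1}^\top x_h$ have a common norm $b\ge1$. Put

$$G_h=x_h^\top R_{r1}g/b,\qquad G'_h=x_{\pi_rh}^\top R_{r2}g/b.$$

The $G_h$ are standard Gaussians. Their correlations lie in $[-\rho,\rho]$, because every word acts injectively on the entities.

Let $\mathcal E_h$ be the event that $G_h\ge G_t+\tau$ for all $t\ne h$. The differences $G_t-G_h$ have variance at least 1, and pairwise correlations at least

$$\frac{1-3\rho}{2+2\rho}\ge\frac12-2\rho.$$

Slepian's inequality (1962) states that, for jointly Gaussian standard variables, the probability that all lie below given thresholds cannot increase when their correlations are decreased. Comparing with equicorrelated variables gives

$$\Pr[\mathcal E_h]\ge\mathbb E\,\Phi(\beta\xi-\tau')^{n-1},\qquad\beta^2=\frac{1-4\rho}{1+4\rho},\qquad\tau'=\frac{\tau}{\sqrt{1/2+2\rho}},$$

where $\xi$ is a standard normal variable. Since $e^{-y}\ge1-y$, the density of $\beta\xi-\tau'$ at $x$ is at least

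$$\Phi'(x)\big(1-O(\rho x^2+\tau|x|+\tau^2)\big).$$

The function $n\Phi^{n-1}\Phi'$ is the density of the maximum of $n$ independent standard normal variables, whose second moment is $O(\log n)$. Hence

$$\Pr[\mathcal E_h]\ge\frac{1-O(\rho\log n+\tau\sqrt{\log n})}{n}=\frac{1-O(a\epsilon)}n.$$

By (5), $\mathbb E\max_h|G_h-G'_h|\le2\eta\sqrt{2\log2n}$. The event $\mathcal B$ that this maximum is at least $\tau/2$ therefore has probability $O(a\epsilon)$.

On $\mathcal E_h\setminus\mathcal B$, both $G$ and $G'$ have their unique maximum at $h$. Scale all entity vectors by $L$ and take $c=g/\|g\|$. On this event, the model generates $(h,\pi_rh)$ with probability tending to 1 as $L\to\infty$. The events $\mathcal E_h$ are disjoint, so the limiting error is at most $O(a\epsilon)+\Pr[\mathcal B]=O(a\epsilon)$. Choosing $a$ small and then $L$ large makes the error at most $\epsilon$. ∎
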